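\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{Collapsibility in Bayesian Networks via Requisite Parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heng, Guo and Sun showed that, under faithfulness, the smallest set containing
given variables onto which a Bayesian network can be collapsed is their directed
convex hull. This note gives a short proof of their theorem. We fix a topological
order and attach to each non-adjacent pair a set of parents of its later vertex.
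Three brief arguments about walks show that a set is directed convex exactly when
it contains the parents attached to its own pairs, and exactly when it has the
d-separations that the chain rule calls for. The first condition yields the hull
and the second yields collapsibility. No theory of marginal independence models
and no earlier collapsibility theorem is needed. We also give a direct proof of
the companion theorem on conditional independence, and a simple algorithm for the
hull. The appendix contains the graphical arguments, including proofs of the two
textbook facts about d-separation that we use.
\end{abstract}

\section{Introduction}\label{sec-1}

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph
(DAG) together with one conditional distribution for each vertex. A typical query
involves only a small set $R$ of variables, and one would like to answer it in a
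small subnetwork. Discarding variables is not always safe, because marginalization
can create dependences that the remaining arrows do not represent. A network is
\emph{collapsible} onto a set $H$ when its marginal model on $H$ is the model of
the subgraph induced by $H$.

For undirected models, collapsibility was studied by Asmussen and Edwards
\cite{AE}, and the smallest collapsible set containing $R$ by Madigan and Mosurski
\cite{MM} and Wang, Guo and He \cite{WGH}. The directed case was taken up by Kim
and Kim \cite{KK} and Xie and Geng \cite{XG}. Heng, Guo and Sun \cite{HGS} call a
set \emph{directed convex}, or d-convex, if no two non-adjacent vertices of it are
joined by an inducing path. Their main result is that, under faithfulness, the
collapsible sets are the d-convex sets, so that the minimum collapsible set
containing $R$ is the d-convex hull of $R$. Deng, Sun, Li and Liu \cite{DSLL} build
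on this result to treat estimate collapsibility. Heng, Hu and Sun \cite{HHS} use
its sufficiency half to decompose networks; they defer a proof of that half to a
supplement, which we have not consulted.

The proof in \cite{HGS} has four stages. First, the pairs joined by inducing paths
are characterized in several ways with the help of moral graphs. Second, the
existence of one separator for each non-adjacent pair is upgraded to an equality of
whole independence models. This upgrade receives a single clause in \cite{HGS}; it
can be justified by the marginalization theorem for ancestral graphs
\cite[Theorem~4.18]{RS}. Third, a theorem of \cite{XG} is quoted to pass from
independence models to families of distributions. Fourth, an inheritance lemma,
itself a consequence of the second stage, is used to show that hulls exist.

Our proof looks at each non-adjacent pair from its later vertex only. This
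simplifies the argument in three respects:
\begin{itemize}
\item The separator is always the same, namely the retained parents of the later
vertex. The separations so obtained are exactly those in the chain rule, so the
second and third stages are not needed.
\item D-convexity becomes a rule of the form ``if $u,v\in H$, then
$F(u,v)\subseteq H$'', where $F(u,v)$ does not depend on $H$. Hulls then exist
trivially, so the fourth stage is not needed.
\item Of the first stage, only a classical rerouting argument remains. Beyond
textbook facts, all the graph theory needed for the main result is one cycle of
three short implications (Lemma~\ref{lem-key}).
\end{itemize}

The ingredients have well-known sources. Testing one separation per vertex along an
ordering is the recursive basis idea of Verma and Pearl \cite{VP88}; see also
\cite[Theorem~3]{MA}. Inducing paths and the rerouting argument go back to
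\cite{VP90}. The sets $F(u,v)$ are requisite observations in the sense of
Shachter's Bayes-ball algorithm \cite{Sh}. They are also a one-sided form of the
close minimal separators that \cite{HGS}, and \cite{HHSG} in the undirected case,
absorb in order to compute hulls. In \cite{HGS} the need to absorb them is deduced
from the collapsibility theory. Our contribution is to read it directly off the
definition of d-convexity and to derive the main theorem from it.

Section~\ref{sec-2} fixes notation and recalls the two textbook facts.
Section~\ref{sec-3} states the key lemma and deduces the main theorem.
Section~\ref{sec-4} turns the lemma into an algorithm, and Section~\ref{sec-5}
concludes.

\section{Preliminaries}\label{sec-2}

Throughout, $G=(V,E)$ is a finite DAG with a fixed topological order $<$, so that
$u\to v$ implies $u<v$. We write $pa(v)$ for the set of parents of $v$, $An(S)$ for
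the set $S$ together with all its ancestors, and $G_H$ for the subgraph induced by
$H\subseteq V$.

A \emph{walk} is a sequence of vertices in which consecutive terms are adjacent,
and a \emph{path} is a walk without repetitions. An interior occurrence of a vertex
on a walk is a \emph{collider} if both neighbouring edges point into it, and a
\emph{non-collider} otherwise. The two ends are neither. We shall use two
observations.
\begin{itemize}
\item[(W1)] Every vertex of a walk lies in $An(S)$, where $S$ consists of the ends
and the colliders. Indeed, from a non-collider one can follow arrows along the walk
until an end or a collider is reached.
\item[(W2)] If a walk between distinct vertices has no non-collider in $Z$, then
erasing its loops gives a path with the same ends and the same property. Indeed,
merging two collider occurrences of a vertex gives a collider.
\end{itemize}

Let $X,Y,Z\subseteq V$ be pairwise disjoint. A path is \emph{unblocked} by $Z$ if
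it has no non-collider in $Z$ and all its colliders are in $An(Z)$. If no such path
joins $X$ to $Y$, then $Z$ \emph{d-separates} them, written
$X\indep Y\mid Z\,[G]$. A walk is \emph{$Z$-open} if it has no non-collider in $Z$
and all its colliders are in $Z$. The first textbook fact restates d-separation in
terms of walks; compare \cite{LDLL,Sh,VP90}.

\begin{lemma}\label{lem-walk}
For pairwise disjoint $X,Y,Z\subseteq V$, the following are equivalent:
\begin{itemize}
\item[(a)] $Z$ does not d-separate $X$ from $Y$;
\item[(b)] a $Z$-open walk joins $X$ to $Y$;
\item[(c)] some walk from $X$ to $Y$ has no non-collider in $Z$ and has all its
colliders in $An(X\cup Y\cup Z)$.
\end{itemize}
\end{lemma}

Each vertex $v$ carries a random variable $x_v$. The family $\mathcal P(G)$
consists of the distributions that factorize as
$P(x_V)=\prod_{v}P(x_v\mid x_{pa(v)})$, and $\mathcal B=(G,\mathcal P(G))$ is the
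BN. By the chain rule, $P\in\mathcal P(G)$ if and only if
\begin{equation}\label{eq-chain}
x_{\{u:\,u<v\}\setminus pa(v)}\indep x_v\mid x_{pa(v)}\,[P]
\qquad\text{for every }v\in V.
\end{equation}
The second textbook fact is the global Markov property \cite{LDLL,VP88}.

\begin{lemma}\label{lem-markov}
If $P\in\mathcal P(G)$ and $X\indep Y\mid Z\,[G]$, then
$x_X\indep x_Y\mid x_Z\,[P]$.
\end{lemma}

As usual, the factors above are mass functions or densities with respect to a
product measure. Densities enter only in our proof of Lemma~\ref{lem-markov}, and
that lemma is known to hold without them \cite{LDLL}.

Let $I(G)$ be the set of d-separation statements of $G$, and let $I(G)_H$ consist
of those that involve only vertices of $H$. Let $\mathcal P(G)_H$ be the set of
marginals on $H$ of members of $\mathcal P(G)$. As in \cite{HGS},
\emph{faithfulness} means that the conditional independences of some
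$Q\in\mathcal P(G)$ are exactly those in $I(G)$. The network $\mathcal B$ is
\begin{itemize}
\item \emph{M-collapsible} onto $H$ if $\mathcal P(G)_H=\mathcal P(G_H)$;
\item \emph{CI-collapsible} onto $H$ if $I(G)_H=I(G_H)$.
\end{itemize}
A \emph{minimum collapsible set} containing $R$ is an inclusion-minimal set
$H\supseteq R$ onto which $\mathcal B$ is M-collapsible.

\section{Directed convexity through requisite parents}\label{sec-3}

We begin with the notion of convexity used in \cite{HGS}.

\begin{definition}[D-convexity]\label{def-convex}
An \emph{inducing path} of $H\subseteq V$ is a path between distinct non-adjacent
vertices $u,v\in H$ that has no non-collider in $H$ and has all its colliders in
$An(\{u,v\})$. The set $H$, or the subgraph $G_H$, is \emph{d-convex} if $H$ has no
inducing path.
\end{definition}

An \emph{inducing walk} is defined in the same way. It lies in $An(\{u,v\})$ by
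(W1), so (W2) turns it into an inducing path. Hence a d-convex set has no inducing
walk either.

\begin{definition}[Gaps and requisite parents]\label{def-gap}
A \emph{gap} of $H$ is a pair $(u,v)$ of vertices of $H$ with $u<v$ and
$u\notin pa(v)$. Its set of \emph{requisite parents} is
\[
F(u,v)=\{w\in pa(v):\ \text{a $pa(v)$-open walk in $G$ joins $u$ to $w$}\}.
\]
\end{definition}

Thus the gaps are the non-adjacent pairs, each listed in increasing order. Note
that $H$ plays no part in the formula for $F(u,v)$.

\begin{lemma}[Key lemma]\label{lem-key}
For $H\subseteq V$, the following are equivalent:
\begin{itemize}
\item[(i)] $H$ is d-convex;
\item[(ii)] $F(u,v)\subseteq H$ for every gap $(u,v)$ of $H$;
\item[(iii)] $u\indep v\mid pa(v)\cap H\,[G]$ for every gap $(u,v)$ of $H$.
\end{itemize}
\end{lemma}

Condition (ii) gives the hull, and condition (iii) gives collapsibility. The next
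three statements are Theorem~2, Theorem~3 and Corollary~1 of \cite{HGS}.

\begin{theorem}[Closure property]\label{thm-closure}
Every intersection of d-convex sets is d-convex. Each $R\subseteq V$ is contained
in a least d-convex set, called its \emph{d-convex hull}.
\end{theorem}

\begin{proof}
Condition (ii) holds for $V$ and is preserved by intersections.
\end{proof}

\begin{theorem}[Main theorem]\label{thm-main}
If $H$ is d-convex, then $\mathcal B$ is M-collapsible onto $H$. Under
faithfulness, the converse also holds.
\end{theorem}

\begin{proof}
For $v\in H$, put $Z_v=pa(v)\cap H$ and $U_v=\{u:(u,v)\text{ is a gap of }H\}$. By
\eqref{eq-chain} applied to $G_H$, a distribution of $x_H$ belongs to
$\mathcal P(G_H)$ if and only if
\begin{equation}\label{eq-local}
x_{U_v}\indep x_v\mid x_{Z_v}\qquad\text{for every }v\in H.
\end{equation}
Since d-separation is defined path by path, condition (iii) says precisely that
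\begin{equation}\label{eq-sep}
U_v\indep v\mid Z_v\,[G]\qquad\text{for every }v\in H.
\end{equation}

If $H$ is d-convex, then \eqref{eq-sep} and Lemma~\ref{lem-markov} give
\eqref{eq-local} for every $P\in\mathcal P(G)$, so
$\mathcal P(G)_H\subseteq\mathcal P(G_H)$. The opposite inclusion holds for any
$H$: extend a member of $\mathcal P(G_H)$ by making the remaining variables
independent of one another and of $x_H$.

Conversely, if $\mathcal B$ is M-collapsible onto $H$, then a faithful
$Q\in\mathcal P(G)$ satisfies \eqref{eq-local}. Hence \eqref{eq-sep} holds, and $H$
is d-convex.
\end{proof}

\begin{corollary}\label{cor-hull}
Under faithfulness, the d-convex hull of $R$ is the unique minimum collapsible set
containing $R$.
\end{corollary}

\begin{proof}
The supersets of $R$ onto which $\mathcal B$ is M-collapsible are the d-convex
ones, and the hull is the least of these.
\end{proof}

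Faithfulness cannot simply be omitted. If $G$ is $u\to m\to v$ and $x_m$ has only
one possible value, then $\mathcal B$ is M-collapsible onto $\{u,v\}$, which is not
d-convex.

The argument above never compares $I(G)_H$ with $I(G_H)$. That comparison is
Theorem~1 of \cite{HGS}. As it is of interest in its own right, the appendix gives
a direct proof of it as well.

\begin{theorem}\label{thm-ci}
The network $\mathcal B$ is CI-collapsible onto $H$ if and only if $H$ is d-convex.
\end{theorem}

\section{An algorithm for d-convex hulls}\label{sec-4}

By Lemma~\ref{lem-key}, the hull is obtained from $R$ by adding requisite parents
of gaps until none is missing. For a fixed $v$, the conditioning set $pa(v)$ stays
the same as $H$ grows. One Bayes-ball search \cite{Sh} for each $v\in H$ therefore
suffices, and it is resumed whenever a new gap $(u,v)$ appears. In
Algorithm~\ref{alg}, the triple $(v,y,\downarrow)$ records that the search for $v$
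has entered $y$ from a parent of $y$. The triple $(v,y,\uparrow)$ records that it
has entered $y$ from a child or has started at $y$.

\begin{algorithm}[ht]
\caption{Absorption of requisite parents}\label{alg}
\textbf{Input:} A DAG $G=(V,E)$ and a non-empty set $R\subseteq V$.

Start with $H=R$ and no marked triples. Apply these rules until nothing changes:
\begin{enumerate}
\item If $(u,v)$ is a gap of $H$, mark $(v,u,\uparrow)$.
\item If $(v,y,\uparrow)$ or $(v,y,\downarrow)$ is marked and $y\notin pa(v)$, mark
$(v,c,\downarrow)$ for each child $c$ of $y$.
\item If $(v,y,\uparrow)$ is marked and $y\notin pa(v)$, or $(v,y,\downarrow)$ is
marked and $y\in pa(v)$, mark $(v,p,\uparrow)$ for each parent $p$ of $y$.
\item If $(v,y,\uparrow)$ or $(v,y,\downarrow)$ is marked and $y\in pa(v)$, add $y$
to $H$.
\end{enumerate}
\textbf{Return:} $H$.
\end{algorithm}

\begin{proposition}\label{prop-alg}
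Algorithm~\ref{alg} returns the d-convex hull $H$ of $R$, and it can be implemented
in time $O(|H|(|V|+|E|))$.
\end{proposition}

This is the bound stated in \cite[Proposition~1]{HGS} for the algorithm of that
paper, with the first factor $|V|$ replaced by the size of the output.

\begin{example}
Take the Asia network as labelled in \cite{HGS}, with arrows
\[
a\to b\to c,\qquad f\to e\to c,\qquad f\to g\to h,\qquad c\to d,\qquad c\to h,
\]
and use the order $a<b<f<e<g<c<d<h$.

For $R=\{d,h\}$, a $\{c,g\}$-open walk from $d$ must stop at $c$, so
$F(d,h)=\{c\}$. Adding $c$ creates no new gap, and the hull is $\{c,d,h\}$.

For $R=\{b,h\}$, the walks $b\to c$ and $b\to c\leftarrow e\leftarrow f\to g$ show
that $F(b,h)=\{c,g\}$. Next, $g\leftarrow f\to e$ gives $e\in F(g,c)$, and
$e\leftarrow f$ gives $f\in F(e,g)$. The vertex $d$ has no child, and the only
child of $a$ is the earliest vertex collected, so neither can be added. The hull is
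$\{b,c,e,f,g,h\}$.
\end{example}

\section{Conclusion and Discussion}\label{sec-5}

The identification of minimum collapsible sets with d-convex hulls comes down to
one property: a d-convex set retains enough parents of each of its vertices to
separate that vertex from the other earlier members of the set. Read
probabilistically, this is the factorization of the marginal. Read combinatorially,
it is a closure rule that constructs the hull. The rule refers to a topological
order, but by Lemma~\ref{lem-key} its closed sets are the same for every such
order. It would be interesting to know whether the searches in
Algorithm~\ref{alg} can share enough work to find the hull in linear time.

\textbf{Limitations}: Theorems~\ref{thm-closure}--\ref{thm-ci} and
Corollary~\ref{cor-hull} are due to \cite{HGS}; what we offer is a simpler route to
them. Estimate collapsibility, which requires a stronger condition \cite{DSLL,XG},
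is not treated. Algorithm~\ref{alg} stores up to $2|H||V|$ marks, and we have not
measured its performance in practice.

\appendix

\section*{Basic results}

The two arguments in this section are classical. They are included so that the
proof can be checked without consulting other sources.

\begin{proof}[Proof of Lemma~\ref{lem-walk}]
(a) $\Rightarrow$ (b). Take an unblocked path. At each collider outside $Z$, insert
a shortest directed path to $Z$, traversed down and back. The result is $Z$-open.

(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a). By (W1) and (W2), some path satisfies (c). Choose one with
the fewest colliders, and suppose it has a collider $c\notin An(Z)$. By the
symmetry between $X$ and $Y$, we may assume that a directed path $D$ leads from $c$
to $Y$. It avoids $Z$. Follow the chosen path from $X$ until it first meets $D$,
and then follow $D$. The new path satisfies (c), and its colliders are old
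colliders situated before $c$. This contradicts the choice, so the chosen path is
unblocked.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-markov}]
Put $A=An(X\cup Y\cup Z)$. Integrating out the other variables, latest first, gives
$P(x_A)=\prod_{w\in A}P(x_w\mid x_{pa(w)})$. Let $K$ consist of the vertices of
$A\setminus Z$ that can be reached from $X$ by a walk in $A$ with no non-collider
in $Z$. Then $X\subseteq K$, and $K\cap Y=\emptyset$ by Lemma~\ref{lem-walk}(c).
Suppose that $w\in A$ and that $\{w\}\cup pa(w)$ contains distinct vertices
$a\in K$ and $b\notin Z$. A walk ending at $a$ extends to $b$ by one edge or by
$a\to w\leftarrow b$, so $b\in K$. Thus each factor either involves only $K\cup Z$
or does not involve $K$. It follows that $P(x_A)=f(x_K,x_Z)\,g(x_{A\setminus K})$,
which gives the independence.
\end{proof}

\section*{Proofs of the main conclusions}

\subsection*{Proof of Lemma~\ref{lem-key}}

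\begin{proof}
(i) $\Rightarrow$ (ii). Let $(u,v)$ be a gap of $H$, and suppose that
$w\in F(u,v)\setminus H$. Take a $pa(v)$-open walk from $u$ to $w$. Let $a$ be the
last non-collider along it that belongs to $H$, or the initial vertex $u$ if there
is none. Then $a\notin pa(v)$, and $a<v$ by (W1), so $(a,v)$ is a gap of $H$. The
part of the walk from $a$ onwards, followed by $w\to v$, has no non-collider in
$H$, and its colliders are parents of $v$. It is an inducing walk, contrary to (i).

(ii) $\Rightarrow$ (iii). Let $(u,v)$ be a gap of $H$ and put $Z=pa(v)\cap H$. If
$Z$ does not d-separate $u$ from $v$, Lemma~\ref{lem-walk} gives a $Z$-open walk
from $u$ to $v$. By (W1), none of its vertices is later than $v$, so its
penultimate vertex is a parent of $v$. That vertex is not $u$, and hence is a
non-collider. Let $w$ be the first non-collider along the walk that lies in
$pa(v)$. The walk up to $w$ is $pa(v)$-open, so $w\in F(u,v)\subseteq H$. Thus $w$
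is a non-collider in $Z$, a contradiction.

(iii) $\Rightarrow$ (i). The ends of an inducing path form a gap $(u,v)$, and the
path satisfies Lemma~\ref{lem-walk}(c) with $X=\{u\}$, $Y=\{v\}$ and
$Z=pa(v)\cap H$. This contradicts (iii).
\end{proof}

This completes the proof of Theorems~\ref{thm-closure} and~\ref{thm-main} and
Corollary~\ref{cor-hull}. They do not depend on the two proofs that follow.

\subsection*{Proof of Theorem~\ref{thm-ci}}

\begin{proof}
Condition (ii) of Lemma~\ref{lem-key} is trivial for the whole vertex set of the
DAG $G_H$, so the separations in (iii) always hold in $G_H$. If $I(G)_H=I(G_H)$,
they hold in $G$ as well, and $H$ is d-convex.

Conversely, let $H$ be d-convex, and let $X,Y,Z\subseteq H$ be pairwise disjoint
with union $S$. An open walk in $G_H$ is open in $G$, so
$I(G)_H\subseteq I(G_H)$. For the other inclusion, take a $Z$-open walk from $X$ to
$Y$ in $G$. It lies in $An(S)$ by (W1). Cut it at its non-colliders in $H$, and
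consider a piece with ends $a,b\in H$. Let $t$ be the largest vertex of the piece
in the order $<$. By (W1), $t$ occurs as an end or a collider of the piece, so
$t\in H$.

Every vertex of $H$ on the piece lies in $\{t\}\cup pa(t)$. Otherwise, choose an
exception $s$ as close along the piece as possible to a fixed occurrence of $t$.
Then $(s,t)$ is a gap. The stretch between them has no non-collider in $H$, and its
colliders, being in $Z\subseteq H$, lie in $\{t\}\cup pa(t)$. It would be an
inducing walk.

We may therefore replace each piece by $a\to t\leftarrow b$, omitting the first
arrow if $a=t$ and the second if $b=t$. The result is a walk from $X$ to $Y$ within
$An(S)\cap H$. Its non-colliders are cutting points, so they lie outside $Z$.
Finally, $An(S)\cap H$ is the ancestral closure of $S$ in $G_H$: successive
vertices of $H$ on a directed path of $G$ are adjacent by d-convexity, and the edge
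between them respects $<$. Lemma~\ref{lem-walk}(c), applied in $G_H$, shows that
$Z$ does not d-separate $X$ from $Y$ there.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop-alg}}

\begin{proof}
Rules 2 and 3 list exactly the one-edge extensions of a $pa(v)$-open walk that keep
it open. So each vertex added by Rule 4 lies in $F(u,v)$ for a gap of the current
set, and on termination $H$ satisfies condition (ii). By Lemma~\ref{lem-key}, the
first fact keeps $H$ inside the hull, and the second makes the output d-convex.

A topological order takes time $O(|V|+|E|)$. When $v$ enters $H$, time $O(|V|)$
suffices to create arrays for its marks and its parents, and to apply Rule 1 to the
gaps between $v$ and the vertices already present. Newly marked triples are queued,
and each $(v,y,\cdot)$ is processed once, in time $O(1+\deg y)$. Summing over $y$
gives $O(|V|+|E|)$ for each $v\in H$.
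\end{proof}

\end{document}
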